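# Differentially Private Worst-group Risk Minimization in Few Rounds of Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many rounds of data collection a differentially private learner needs in order to minimize the largest risk among $p$ groups. The loss is convex and Lipschitz on a $d$-dimensional domain, and the learner draws $K$ samples in total. With one round, Zhou and Bassily obtained excess worst-group population risk $\tilde O\big(\sqrt{p/K}+\frac{p\sqrt d}{K\epsilon}\big)$ under $(\epsilon,\delta)$-DP.

We extend their theorem to a tradeoff between rounds and risk. With $O((\log\log p)^2)$ rounds, our algorithm attains $\tilde O\big(\sqrt{p/K}+\frac{p+\sqrt d}{K\epsilon}\big)$, which is optimal up to logarithmic factors even among fully adaptive learners. Under pure $\epsilon$-DP, it attains the nearly optimal rate $\tilde O\big(\sqrt{p/K}+\frac{p+d}{K\epsilon}\big)$ with $O(\log p)$ rounds. In both cases the dimension-dependent term is within an absolute constant of the rate for a single distribution.

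We also prove that $R$ rounds incur a privacy cost of order $\frac{p\,d^{1/(2^{R+1}-2)}}{K\epsilon}$ for fixed $R$, $2p\le d\le p^2$ and large $p$ and $K\epsilon$. Hence no constant number of rounds suffices, and the round complexity of attaining the optimal rate under $(\epsilon,\delta)$-DP is $(\log\log p)^{\Theta(1)}$.

## 1 Introduction

A model that serves several populations is often judged by the population it serves worst. Given distributions $D_1,\dots,D_p$, a parameter set $\mathcal W\subset\mathbb R^d$ and a loss $\ell$, this criterion leads to the problem
$$
\min_{w\in\mathcal W}\ \max_{i\in[p]}\ \Big\{L_{D_i}(w):=\mathbb E_{z\sim D_i}\,\ell(w,z)\Big\}. \tag{1}
$$
Problem (1) is studied as group distributionally robust optimization [SKHL20, SGGJ22] and as multi-distribution learning [HJZ22]. Its data typically describe individuals, which motivates solving it under differential privacy (DP).

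Zhou and Bassily [ZB24] introduced the private problem. Their Minimax Phased ERM algorithm draws $K/p$ samples from each group and has excess risk
$$
O\Big(\log^{11/4}(K)\sqrt{\tfrac pK}+\log^{5/2}(K)\,\tfrac{p\sqrt{d\log(1/\delta)}}{K\epsilon}\Big), \tag{2}
$$
omitting scale parameters. They showed that (2) is nearly optimal for an even split of the budget, and they left the optimal rate for general sampling open.

An even split has the advantage that all data can be collected at once. A learner that decides where to sample after seeing earlier data must return to the groups, and each return may require a new survey or study. Without privacy this is unnecessary, since the first term of (2) is already nearly optimal. We ask how much a private learner gains from each additional round.

### 1.1 Contribution

Our main result (Theorem 3) is a family of algorithms whose one-round member recovers (2) up to logarithmic factors. With more rounds, the factor $p$ in front of the dimension disappears. The table omits logarithmic factors in the risk.

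| Result | Privacy | Excess risk | Rounds |
|---|---|---|---|
| [ZB24], phased ERM | $(\epsilon,\delta)$ | $\sqrt{p/K}+p\sqrt d/(K\epsilon)$ | $1$ |
| [ZB24], online learning | $(\epsilon,\delta)$ | $\sqrt{p/(K\epsilon^2)}+d^{1/4}/\sqrt{K\epsilon}$ | $\Theta(K)$ |
| Corollary 4 | $(\epsilon,\delta)$ | $\sqrt{p/K}+(p+\sqrt d)/(K\epsilon)$ | $O((\log\log p)^2)$ |
| Corollary 4 | $(\epsilon,0)$ | $\sqrt{p/K}+(p+d)/(K\epsilon)$ | $O(\log p)$ |

The last two rates are nearly optimal for any number of rounds, and their round counts do not grow with $K$, $d$ or $1/\epsilon$. Their dimension terms are $O(\sqrt{d\log(1/\delta)}/(K\epsilon))$ and $O(d/(K\epsilon))$, with no further logarithms. If a factor $p^{1/h}$ in the risk is acceptable, then $O(\log^2(h+1))$ rounds suffice for $\delta>0$ and $O(h)$ rounds suffice for $\delta=0$.

We then show that several rounds are necessary (Theorem 8). For $2p\le d\le p^2$, the coefficient of $1/(K\epsilon)$ is at least of order $pd^{1/2}$ with one round, $pd^{1/6}$ with two, $pd^{1/14}$ with three, and so on. Attaining the optimal rate up to logarithmic factors, for all parameter values, requires $(1-o(1))\log_2\log p$ rounds.

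Throughout, privacy covers the learner's sample requests as well as its output. This strengthens the upper bound, and the lower bound relies on it.

### 1.2 Related Work

The closest work is [ZB24]. We borrow its doubly regularized minimax objective and its use of stability to control every group's risk. The division into phases goes back to [FKT20]. The non-private rate $\tilde\Theta(\sqrt{p/K})$ is established in [SGGJ22, HJZ22]. Private saddle-point problems in non-Euclidean geometry are treated in [BGM24], and [CSL26] adapts minibatch composition and clipping for private worst-group training. Both of these work with a dataset fixed in advance.

Haghtalab, Montasser and Qiao [HMQ25] study the tradeoff between samples and rounds for non-private classification. In the agnostic case they use $\tilde O(\sqrt p)$ rounds. Building on [ZZC+24], they keep a vector of caps on the group weights and sample in proportion to it. Their caps grow over time. Ours start at one and shrink, and the speed of shrinking is limited by privacy.

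Our privacy proof applies the change of variables behind objective perturbation [CMS11] to the dual variable. Our lower bound combines pointer chasing [NW93], used for local privacy in [JMR20], with a variant of the fingerprinting lemma [DSS+15, BSU17, SU17].

## 2 Preliminaries

The set $\mathcal W\subset\mathbb R^d$ is compact and convex, with Euclidean diameter at most $M$. Every $\ell(\cdot,z)$ is convex and $L$-Lipschitz, with values in $[0,B]$. Put $G=\max\{LM,B\}$. For a dataset $S$, let $L_S$ denote the average loss on $S$. The worst-group risk and its excess are
$$
\Phi(w)=\max_iL_{D_i}(w),\qquad \mathcal E(w)=\Phi(w)-\min_{w'\in\mathcal W}\Phi(w').
$$

We assume $\epsilon\in(0,1]$, $\delta\in[0,1/2]$ and $K\ge\max\{p,3\}$, and we set
$$
(\nu,\Gamma,\Lambda)=\begin{cases}\big(1,\ d,\ \ln K\big)&\text{if }\delta=0,\\ \big(2,\ \sqrt{d\ln(1/\delta)},\ \ln(K/\delta)\big)&\text{if }\delta>0.\end{cases}
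$$
Unmarked norms are Euclidean. Powers of vectors and inequalities between vectors are coordinatewise. The notation $O(\cdot)$ hides only absolute constants.

**Rounds of sampling.** Group $i$ holds a stream of i.i.d. samples from $D_i$. In a round, the learner announces how many samples it wants from each group and then receives the next entries of the streams. An $R$-round algorithm with budget $K$ uses at most $R$ rounds, never requests more than $K$ samples in total, and outputs a point of $\mathcal W$.

**Differential privacy [DMNS06].** The *transcript* of an algorithm consists of its requests and its output. We include the requests because the groups observe them. The algorithm is $(\epsilon,\delta)$-DP if, for any two collections of streams that differ in one entry, the transcripts $\mathcal T,\mathcal T'$ satisfy
$$
\Pr[\mathcal T\in O]\le e^\epsilon\Pr[\mathcal T'\in O]+\delta\quad\text{for every event }O.
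$$
Both oracle algorithms of [ZB24] are of this kind. One makes fixed requests, and the other samples groups from privately computed weights.

**Calibrated noise.** Let $\epsilon_0<1$. Noise $\zeta$ *calibrated to $\ell_r$-sensitivity $\Delta$ and $(\epsilon_0,\delta_0)$* is defined as follows.

- If $\delta_0=0$, it has density proportional to $\exp(-\epsilon_0\|\zeta\|_r/\Delta)$.
- If $\delta_0>0$ and $r=2$, it has independent centered Gaussian coordinates with standard deviation $\Delta\sqrt{2\ln(1.25/\delta_0)}/\epsilon_0$.

In both cases, $\|x-x'\|_r\le\Delta$ implies $\Pr[x+\zeta\in O]\le e^{\epsilon_0}\Pr[x'+\zeta\in O]+\delta_0$; see [DR14].

**Generalization.** We use two known results. In both, $S\sim D^n$ and the loss takes values in an interval of length $2$.

**Fact 1** ([BKZ20]). *Let $w(S)$ be deterministic. Suppose that replacing one point of $S$ changes $\ell(w(S),z)$ by at most $\gamma$, for every $z$. Then with probability at least $1-\delta_0$,*
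$$
|L_S(w(S))-L_D(w(S))|=O\Big(\gamma\ln(en)\ln(e/\delta_0)+\sqrt{\ln(e/\delta_0)/n}\Big).
$$

**Fact 2** ([BNS+16, Theorem 7.2]). *Let $\epsilon_0\in(0,1/3)$, $\delta_0\in(0,\epsilon_0/4)$ and $n\ge\epsilon_0^{-2}\ln(4\epsilon_0/\delta_0)$. If $w(S)$ is produced by an $(\epsilon_0,\delta_0)$-DP algorithm, then $|L_S(w(S))-L_D(w(S))|\le36\epsilon_0$ with probability at least $1-\delta_0/\epsilon_0$.*

## 3 Capped Minimax Phased ERM

Our algorithm solves regularized minimax problems in which the weight of group $i$ is at most a public cap $c_i$. We add a hidden random constant to each group's empirical risk. With this noise in place, a group with $n_i$ samples has effective sensitivity proportional to $c_i/n_i$. Groups with small caps therefore need few samples.

The caps are found by repeated squaring. Suppose every group with cap above $\kappa$ is sampled in proportion to its cap. Then the square roots of the weights have $\ell_2$-sensitivity proportional to $\kappa$. Releasing them locates all weights above roughly $\kappa^2$, so $O(\log\log p)$ steps lead from $\kappa=1$ to $\kappa=1/p$.

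Each step uses fresh data, so the caps from one step may be wrong for the next. The final solution may even have large risk on some groups. We show that it nevertheless stays close, in Euclidean distance, to the uncapped population solution. This allows us to shrink the domain and start again. After the losses are recentered, the radius shrinks doubly exponentially, and only $O(\log\log p)$ phases need adaptive sampling.

### 3.1 Algorithm description

Let $V$ be compact and convex, and let $0<\beta\le\mu$. For a vector $f=(f_1,\dots,f_p)$ of continuous convex functions on $V$, define
$$
F_f(w,\lambda)=\sum_i\lambda_if_i(w)+\frac\mu2\|w\|^2-\beta\sum_i\lambda_i\ln\lambda_i .
$$
For caps $c\in(0,1]^p$ with $\sum_ic_i\ge1$, let $\Delta_p(c)$ be the set of probability vectors $\lambda\le c$. The function $F_f$ has a unique saddle point on $V\times\Delta_p(c)$, which we denote by
$$
x(f,c)=\big(w(f,c),\lambda(f,c)\big).
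$$
Our concern is samples and rounds, and we assume that this point is computed exactly.

Algorithm 1 carries out one phase on a rescaled domain. Algorithm 2 runs the phases. The constants $C_1,C_2\ge1$ are absolute and sufficiently large, with $C_1$ chosen first.

---

**Algorithm 1: Phase**

**Input:** a compact convex subset $V\ni0$ of the unit ball; a convex $1$-Lipschitz loss $\ell$ with $\ell(0,z)=0$; offsets $a\in\mathbb R^p$; parameters $\mu\in(0,1]$, $\theta\in(0,1/32]$ and $q\in[1,p]$.

Set
$$
\beta=\frac\mu\Lambda,\qquad \eta=\frac{\mu\theta}{C_1\Lambda^2},\qquad \epsilon'=\min\{\epsilon,\eta\},\qquad n=\Big\lceil\frac{4\Lambda}{\eta\epsilon'}\Big\rceil,\qquad N=n+\Big\lceil\frac{C_1\Gamma}{q\mu\theta\epsilon}\Big\rceil .
$$
Let $\kappa_0=1$ and $\kappa_{j+1}=\max\{(\theta\kappa_j)^\nu,1/q\}$. Let $J$ be the first index with $\kappa_J=1/q$. Initialize $c^0=(1,\dots,1)$.

**For** steps $j=0,\dots,J$:

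1. From each group $i$, take a fresh dataset $S_i$ of size $n_i=n\lceil c_i^j/\kappa_j\rceil$. If $j=J$, use size $n_i=N\lceil c_i^j/\kappa_j\rceil$ instead.
2. Draw independent $\xi_i\sim\mathrm{Lap}(8/(n\epsilon'))$. Put $\tilde f_i=a_i+\xi_i+L_{S_i}$ and $(\tilde w_j,\tilde\lambda_j)=x(\tilde f,c^j)$.
3. If $j=J$, **return** $\mathrm{Proj}_V(\tilde w_J+\zeta)$, where $\zeta$ is calibrated to $\ell_2$-sensitivity $2/(qN\mu)$ and $(\epsilon/2,\delta)$.
4. Release $y=\tilde\lambda_j^{1/\nu}+\zeta$, where $\zeta$ is calibrated to $\ell_\nu$-sensitivity $4\kappa_j/(n\beta)$ and $(\epsilon'/2,\delta/K^4)$.
5. Set $c_i^{j+1}=\min\big\{c_i^j,\ (\max\{y_i,0\}+\theta\kappa_j/3)^\nu\big\}$.
6. Unless $1\le\sum_ic_i^{j+1}\le2+p\kappa_{j+1}$, abort the phase and **return** $0$.

---

**Algorithm 2: Capped Minimax Phased ERM**

**Input:** budget $K$ and parameters $q\in[1,p]$, $m\ge2$.

Divide the domain by $M$ and the loss by $G$, so that we may take $M=L=B=1$. Pick any $v_0\in\mathcal W$ and set
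$$
\alpha=C_2\,m\Big(\frac{p\Gamma}{qK\epsilon}+\Lambda^3\sqrt{\frac pK}+\frac{\Lambda^4p}{K\epsilon}\Big),\qquad n^\circ=\Big\lceil\frac{8\Lambda^3}{\alpha^2}+\frac{6\Lambda^2}{\alpha\epsilon}\Big\rceil .
$$
Let $t_0$ be the least integer $t\ge0$ with $m^{1.5^t}\ge2q$. Put $q_t=q$ for $t<t_0$ and $q_t=1$ for $t\ge t_0$. Starting from $\rho_0=1$, define
$$
\theta_t=\frac q{q_t}\cdot\frac{4^t\rho_t}{16m},\qquad \mu_t=\frac{\alpha}{2^t\rho_t},\qquad \rho_{t+1}=\rho_t\sqrt{\theta_t}.
$$
Let $T$ be the first index with $\rho_T\le\alpha$.

**For** phases $t=0,\dots,T-1$:

1. Take $n^\circ$ fresh samples $S_i^\circ$ from each group. Release $a_i^t=L_{S_i^\circ}(v_t)+\mathrm{Lap}(1/(n^\circ\epsilon))$.
2. Let $V_t=\{u:\|u\|\le1,\ v_t+\rho_tu\in\mathcal W\}$ and $\ell_t(u,z)=\big(\ell(v_t+\rho_tu,z)-\ell(v_t,z)\big)/\rho_t$.
3. Set $v_{t+1}=v_t+\rho_t\cdot\mathrm{Phase}(V_t,\ell_t,a^t/\rho_t,\mu_t,\theta_t,q_t)$.

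**Output:** $v_T$.

---

The sizes of the datasets $S_i^\circ$, and of the datasets in step $0$ of every phase, are known in advance. All of them are requested in the first round. Each step $j\ge1$ of a phase takes one more round.

**Theorem 3.** *Let $q\in[1,p]$, $m\ge2$ and $h=\lceil\log_mq\rceil$. Algorithm 2 is $(\epsilon,\delta)$-DP, uses at most $K$ samples, and satisfies*
$$
\mathbb E[\mathcal E(v_T)]=O\bigg(Gm\Big(\frac{p\,\Gamma}{qK\epsilon}+\Lambda^3\sqrt{\frac pK}+\frac{\Lambda^4p}{K\epsilon}\Big)\bigg).
$$
*It uses at most $1+2\lceil\log_2(h+1)\rceil^2$ rounds if $\delta>0$, and at most $1+5h$ rounds if $\delta=0$.*

Taking $m=2$ and $q=\min\{p,\lceil\Gamma\rceil\}$ gives $p\Gamma/q\le\max\{p,\Gamma\}$, and hence the following.

**Corollary 4.** *Let $q=\min\{p,\lceil\Gamma\rceil\}$. Expected excess risk*
$$
O\bigg(G\Big(\frac{\Gamma}{K\epsilon}+\Lambda^3\sqrt{\frac pK}+\frac{\Lambda^4p}{K\epsilon}\Big)\bigg)
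$$
*is attainable in $O((\log\log(q+2))^2)$ rounds if $\delta>0$, and in $O(\log(q+1))$ rounds if $\delta=0$.*

**Remarks:**

- With $q=1$ and $m=2$, the algorithm uses one round and an even split. It recovers (2) up to logarithmic factors, removes $\log^{5/2}K$ from the dimension term, and extends the bound to $\delta=0$. We have not optimized the powers of $\Lambda$ in the other terms.
- Take $M=L=B=1$ and $\delta\ll1/K$. Whenever the rate
$$
\mathcal R^*=\sqrt{\frac pK}+\frac{p+\Gamma}{K\epsilon}
$$
is below one, it is optimal up to logarithmic factors for any number of rounds. The first term is the non-private lower bound [SGGJ22]. The term $\Gamma/(K\epsilon)$ is the lower bound for one distribution [BST14, BFTT19, ALD21], which applies when all other groups have zero loss. The term $p/(K\epsilon)$ is proved necessary in Appendix B.3.

The analysis rests on three lemmas, proved in Appendix A. The first is a perturbation bound in the spirit of [ZHWZ21, ZB24]. It measures the weights in Hellinger distance, through
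$$
\mathrm{dist}\big((w,\lambda),(w',\lambda')\big)^2=\|w-w'\|^2+\|\sqrt\lambda-\sqrt{\lambda'}\|^2 .
$$

**Lemma 5.** *Let $f$ and $f+e$ be vectors of continuous convex functions. Put $x=(w,\lambda)=x(f,c)$ and $x'=(w',\lambda')=x(f+e,c)$. Then*
$$
\mu\|w-w'\|^2+2\beta\|\sqrt\lambda-\sqrt{\lambda'}\|^2\le\langle\lambda',e(w)\rangle-\langle\lambda,e(w')\rangle. \tag{3}
$$
*Moreover:*

*(a) If every $e_i$ is $\tau$-Lipschitz and $|e_i|\le\tau$, then $\mathrm{dist}(x,x')\le3\tau/\beta$.*

*(b) If only $e_i$ is nonzero, $e_i$ is $\tau$-Lipschitz and $e_i(w)=0$, then $\|w-w'\|\le c_i\tau/\mu$ and $\mathrm{dist}(x,x')\le c_i\tau/\beta$.*

*(c) If $\lambda\le c'\le c$, then $x(f,c')=x$.*

Part (b) gains the factor $c_i$, but only for perturbations that vanish at the solution. The hidden offsets $\xi$ let us reduce every change of one data point to this case.

**Lemma 6.** *Fix everything released before step $j$ of Algorithm 1. As a function of the data used in step $j$, the release of that step is $(\epsilon',\delta/K^4)$-DP if $j<J$, and $(\epsilon,\delta)$-DP if $j=J$.*

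The next lemma shows that the caps do not move the solution far.

**Lemma 7.** *Let $s=1/(\mu\theta)$. Algorithm 1 always uses*
$$
O\Big(p\Lambda^6s^2+\frac{p\Lambda^4s}\epsilon+\frac{p\Gamma s}{q\epsilon}\Big)
$$
*samples. Suppose this bound is at most $K$, and let $f_i=a_i+L_{D_i}$. Then with probability $1-O(K^{-2})$, the output is within distance $\sqrt\theta$ of the uncapped population solution $w(f,c^0)$.*

*Proof of Theorem 3.* If $\alpha\ge1$, then $T=0$ and the claims are immediate. Assume $\alpha<1$.

**Parameters.** Whenever $q_{t+1}=q_t$, the definitions give $16\theta_{t+1}=(16\theta_t)^{3/2}$. Passing from $q_t=q$ to $q_{t+1}=1$ multiplies the right side by $q$. Hence
$$
16\theta_t=m^{-1.5^t}\quad(t<t_0),\qquad 16\theta_{t_0}=q\,m^{-1.5^{t_0}}\le\tfrac12,
$$
and $\theta_t\le1/32$ for all $t$. Since $\alpha\ge K^{-1/2}$, we get $T\le\lceil\ln K/\ln32\rceil\le\Lambda$. For $t<T$ we have $\rho_t>\alpha$, so $\mu_t\le1$. Every call to Algorithm 1 thus has valid inputs.

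**Samples.** In phase $t$,
$$
s_t=\frac1{\mu_t\theta_t}=\frac{q_t}q\cdot\frac{16m}{2^t\alpha}.
$$
Sum the bound of Lemma 7 over $t$ and add the $pTn^\circ$ samples used for the offsets. The total is
$$
O\Big(\frac{p\Lambda^6m^2}{\alpha^2}+\frac{p\Lambda^4m}{\alpha\epsilon}+\frac{p\Gamma m}{q\alpha\epsilon}\Big),
$$
which is at most $K$ when $C_2$ is large.

**Rounds.** Let $J_t$ be the value of $J$ in phase $t$. It is zero for $t\ge t_0$, so the number of rounds is at most $1+\sum_{t<t_0}J_t$. Put $\bar h=\lceil\log_2(h+1)\rceil\le h$. Since $m^{h+1}\ge2q$ and $1.5^{2\bar h}\ge h+1$, we have $t_0\le2\bar h$.

If $\delta>0$, then $\kappa_j=\max\{\theta_t^{2^{j+1}-2},1/q\}$ and $\theta_t\le1/m$ for $t<t_0$. Thus $J_t\le\bar h$, and the sum is at most $2\bar h^2$.

If $\delta=0$, then $\kappa_j=\max\{\theta_t^j,1/q\}$. Thus $J_t\le\lceil h/1.5^t\rceil$, and the sum is at most $3h+t_0\le5h$.

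**Privacy.** The transcript is a function of the releases, namely the vectors $a^t$, the vectors $y$ and the outputs of the phases. Each release is $(\epsilon,\delta)$-DP in its own data, by the Laplace mechanism or Lemma 6.

Each stream entry is used for at most one release, and earlier releases determine whether it is used for the next one. For neighboring streams, couple the two runs to be identical until the differing entry is about to be used. Conditional on this history, the next release is $(\epsilon,\delta)$-DP, and everything after it is post-processing.

**Utility.** By Hoeffding's inequality and the Laplace tail bound,
$$
|a_i^t-L_{D_i}(v_t)|\le\alpha/\Lambda\quad\text{for all }i\in[p],\ t<T,
$$
except with probability $O(TK^{-2})$. Assume this holds, and that the conclusion of Lemma 7 holds in every phase.

Let $f^t$ be the vector of functions in Lemma 7 for phase $t$, so that
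$$
\rho_tf_i^t(u)=L_{D_i}(v_t+\rho_tu)+a_i^t-L_{D_i}(v_t).
$$
Let $u_t^\star=w(f^t,c^0)$ and $w_t^\star=v_t+\rho_tu_t^\star$. The point $u_t^\star$ minimizes $\max_\lambda F_{f^t}(\cdot,\lambda)$. The quadratic term lies in $[0,\mu_t/2]$, and the entropy term lies in $[0,\mu_t]$ because $\ln p\le\Lambda$. Therefore
$$
\max_if_i^t(u_t^\star)\le\max_if_i^t(u)+\tfrac32\mu_t\quad\text{for all }u\in V_t .
$$
Multiplying by $\rho_t$, we find that every $w\in\mathcal W$ with $\|w-v_t\|\le\rho_t$ satisfies
$$
\Phi(w_t^\star)\le\Phi(w)+\tfrac32\,2^{-t}\alpha+2\alpha/\Lambda. \tag{4}
$$

For $t=0$, apply (4) to a minimizer of $\Phi$. Lemma 7 gives $\|v_{t+1}-w_t^\star\|\le\rho_{t+1}$, so for $t\ge1$ we may apply (4) to $w_{t-1}^\star$. Summing gives $\mathcal E(w_{T-1}^\star)\le5\alpha$. Since $\Phi$ is $1$-Lipschitz and $\rho_T\le\alpha$, we obtain $\mathcal E(v_T)\le6\alpha$.

The failure events add $O(\Lambda K^{-2})=O(\alpha)$ to the expectation. Undoing the normalization multiplies the risk by $G$. ∎

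## 4 Lower Bound on the Number of Rounds

We now show that the repeated squaring in Algorithm 1 reflects a limitation of every private learner.

**Theorem 8.** *There is an absolute constant $C$ such that the following holds. Let $R\ge1$, $d\ge2p$ and $g=\min\{p,\sqrt d\}$. Suppose $g\ge6^{2^R-1}$ and $0\le\delta\le\epsilon/g$. There are a domain and an affine loss with $M=L=B=1$ on which every $R$-round $(\epsilon,\delta)$-DP algorithm with budget $K$ has, for some $D_1,\dots,D_p$, an output $w$ with*
$$
\mathbb E[\mathcal E(w)]\ \ge\ C^{-R}\min\Big\{\frac1{\sqrt g},\ \frac{p\,g^{1/(2^R-1)}}{K\epsilon}\Big\}.
$$

**Corollary 9.** *Under either pure or approximate DP, attaining the rate $\mathcal R^*$ up to polylogarithmic factors for all parameter values requires $(1-o(1))\log_2\ln p$ rounds.*

*Proof.* Take $d=2p$, $K=p^3$, $\epsilon=1/p$ and $\delta\in\{0,p^{-4}\}$. Then $\mathcal R^*=\Theta(1/p)$. Suppose $R\le\log_2\ln p-2\log_2\ln\ln p$. For large $p$, Theorem 8 applies with $g=\sqrt{2p}$ and gives risk at least $C^{-R}p^{2^{-R-1}}/p$. Here $C^R$ is polylogarithmic in $p$, whereas $p^{2^{-R-1}}\ge\exp((\ln\ln p)^2/2)$ is not. ∎

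The hard instance arranges the groups in $R$ levels. Only some groups in each level matter, and their data contain pointers to the groups that matter in the next level. The other groups hold decoy pointers with the same prior distribution.

A learner that concentrates its requests on the right groups reveals those pointers. By the following lemma, it cannot do so until it has sampled the previous level heavily. It therefore advances at most one level per round.

**Lemma 10.** *For $a\in[b]$, draw $s_a$ uniformly from $[A]$ and put $t_a=U_a^2$ with $U_a$ uniform on $[0,1]$, all independently. Given these, a sample equals $\bot$ with probability $1-\pi$. Otherwise it is a vector whose $a$-th coordinate shows $s_a$ with probability $t_a$ and is blank otherwise, independently over $a$.*

*Suppose an $(\epsilon,\delta)$-DP algorithm with $\delta\le\epsilon/\sqrt b$ receives $n$ independent samples and outputs sets $H_1,\dots,H_b\subseteq[A]$. Then*
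$$
\frac1b\sum_{a=1}^b\mathbb E\Big[\mathbf 1\{s_a\in H_a\}-\frac{|H_a|}A\Big]\le\frac{8n\pi\epsilon}{\sqrt b}.
$$

Lemma 10 and Theorem 8 are proved in Appendix B.

## 5 Conclusion

A few rounds of adaptive sampling remove the factor $p$ from the dimension-dependent cost of private worst-group learning, under both pure and approximate DP. For approximate DP, the number of rounds needed to attain the optimal rate lies between $\Omega(\log\log p)$ and $O((\log\log p)^2)$. We have not closed this gap, nor the gap between $\Omega(\log\log p)$ and $O(\log p)$ for pure DP. Corollary 9 uses a small $\epsilon$, and it remains open whether a constant number of rounds suffices when $\epsilon=\Theta(1)$.

## A Missing Proofs in Section 3

We use two elementary bounds. By Cauchy–Schwarz, probability vectors satisfy
$$
\|\lambda-\lambda'\|_1\le2\|\sqrt\lambda-\sqrt{\lambda'}\|. \tag{5}
$$
The parameters of Algorithm 1 satisfy
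$$
\frac1{n\beta}\le\frac{\eta\epsilon'}{4\mu}=\frac{\theta\epsilon'}{4C_1\Lambda^2}. \tag{6}
$$

### A.1 Proof of Lemma 5

The point $w$ minimizes the $\mu$-strongly convex function $F_f(\cdot,\lambda)$, so
$$
F_f(w',\lambda)-F_f(w,\lambda)\ge\tfrac\mu2\|w-w'\|^2 .
$$
All entries of $\lambda$ are positive, because $\Delta_p(c)$ contains a positive vector and the entropy has infinite slope at zero. First-order optimality of $\lambda$ gives
$$
F_f(w,\lambda)-F_f(w,\lambda')\ge\beta\,\mathrm{KL}(\lambda'\|\lambda)\ge\beta\|\sqrt\lambda-\sqrt{\lambda'}\|^2 .
$$
Add these two inequalities and their counterparts for $F_{f+e}$ at $x'$. Since $F_{f+e}(u,\chi)-F_f(u,\chi)=\langle\chi,e(u)\rangle$, the result is (3). Its left side is at least $\beta\,\mathrm{dist}(x,x')^2$.

For (a), write the right side of (3) as
$$
\langle\lambda'-\lambda,e(w)\rangle+\langle\lambda,e(w)-e(w')\rangle .
$$
By (5), this is at most $3\tau\,\mathrm{dist}(x,x')$.

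For (b), the right side of (3) equals $-\lambda_ie_i(w')\le c_i\tau\|w-w'\|$. Both bounds follow.

For (c), $x$ is feasible for the smaller set $V\times\Delta_p(c')$ and still satisfies the saddle-point inequalities there. ∎

### A.2 Proof of Lemma 6

Let $S$ and $S'$ be data collections for step $j$, where $S'$ replaces a point $z$ of group $i$ by $z'$. The empirical risk of that group changes by
$$
\chi=\big(\ell(\cdot,z')-\ell(\cdot,z)\big)/n_i .
$$
This function is $(2/n_i)$-Lipschitz and vanishes at $0$, so $|\chi|\le2/n_i\le2/n$ on $V$.

Write $x_S(\xi)=(w_S(\xi),\lambda_S(\xi))$ for the saddle point computed from $S$ and $\xi$. With $\mathbf e_i$ the $i$-th basis vector, define
$$
\Psi(\xi)=\xi-\chi(w_S(\xi))\,\mathbf e_i .
$$

**The shift makes the solutions close.** The functions built from $(S',\Psi(\xi))$ and from $(S,\xi)$ differ only in coordinate $i$. There the difference is $\chi-\chi(w_S(\xi))$, which vanishes at $w_S(\xi)$. Lemma 5(b) gives
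$$
\|w_S(\xi)-w_{S'}(\Psi(\xi))\|\le\frac{2c_i^j}{n_i\mu},\qquad \mathrm{dist}\big(x_S(\xi),x_{S'}(\Psi(\xi))\big)\le\frac{2c_i^j}{n_i\beta}.
$$
If $j<J$, then $c_i^j/n_i\le\kappa_j/n$. The two vectors $\lambda^{1/\nu}$ therefore differ by at most $4\kappa_j/(n\beta)$ in $\ell_\nu$, using (5) when $\nu=1$. If $j=J$, then $c_i^j/n_i\le1/(qN)$, so the two primal points differ by at most $2/(qN\mu)$. These are the sensitivities to which $\zeta$ is calibrated.

Let $(\epsilon_0,\delta_0)$ be the pair claimed in the lemma. Fix an event $O$, and let $Q(x)$ be the probability over $\zeta$ that the release from saddle point $x$ lies in $O$. For every $\xi$,
$$
Q(x_S(\xi))\le e^{\epsilon_0/2}\,Q\big(x_{S'}(\Psi(\xi))\big)+\delta_0. \tag{7}
$$

**The shift barely changes the law of $\xi$.** Fix all coordinates of $\xi$ except the $i$-th. Lemma 5(a), applied to a constant perturbation, shows that $\xi_i\mapsto w_S(\xi)$ is $(3/\beta)$-Lipschitz. Hence $\xi_i\mapsto\chi(w_S(\xi))$ has Lipschitz constant at most $6/(n\beta)\le\epsilon'/8$, by (6). It follows that $\xi_i\mapsto\Psi(\xi)_i$ is an increasing bi-Lipschitz bijection of $\mathbb R$, with derivative at least $1-\epsilon'/8$ almost everywhere.

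The shift has size at most $2/n$, so the Laplace density $\varphi$ of $\xi$ satisfies $\varphi(\xi)\le e^{\epsilon'/4}\varphi(\Psi(\xi))$. Changing variables in coordinate $i$ gives, for every measurable $\psi\ge0$,
$$
\mathbb E\,\psi(\Psi(\xi))\le\frac{e^{\epsilon'/4}}{1-\epsilon'/8}\,\mathbb E\,\psi(\xi)\le e^{\epsilon'/2}\,\mathbb E\,\psi(\xi).
$$
Take expectations in (7) and apply this with $\psi=Q\circ x_{S'}$. Since $\epsilon'\le\epsilon_0$, the lemma follows. ∎

### A.3 Proof of Lemma 7

**Samples.** In every step that is executed, $\sum_ic_i^j\le2+p\kappa_j$ and $\kappa_j\ge1/p$. Hence
$$
\sum_i\lceil c_i^j/\kappa_j\rceil\le2p+2/\kappa_j\le4p .
$$
The phase thus uses at most $4p(Jn+N)$ samples. We have $J\le\lceil\ln q/\ln32\rceil\le\Lambda$ and $n=O(\Lambda^5s^2+\Lambda^3s/\epsilon)$, which gives the stated bound.

From now on the total is at most $K$. In particular,
$$
4\Lambda/\eta^2\le n_i\le K,\qquad \eta\ge1/K,\qquad p(J+1)\le K .
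$$
In the rest of the proof, constants hidden in $O(\cdot)$ do not depend on $C_1$.

**Generalization at three points.** Let $w_j=w(f,c^j)$ be the population solution under the caps $c^j$. Set $w_j=0$ if these caps fail the test in line 6. These points appear only in the analysis.

Condition on the history before step $j$, and let $e=\tilde f-f$. We claim that there is an absolute constant $C_3$ such that, with probability $1-O(pK^{-3})$,
$$
\|e(u)\|_\infty\le C_3\eta\qquad\text{for }u=w_j,\quad u=\tilde w_j,\quad\text{and, if } j<J,\ u=w_{j+1}. \tag{8}
$$
Fix $i$. We have $e_i=\xi_i+L_{S_i}-L_{D_i}$, and $|\xi_i|\le24\Lambda/(n\epsilon')\le6\eta$ except with probability at most $K^{-3}$. Each of the following bounds on $|L_{S_i}(u)-L_{D_i}(u)|$ fails with probability $O(K^{-3})$.

- The point $w_j$ is fixed by the history. Hoeffding's inequality gives $O(\sqrt{\Lambda/n})=O(\eta)$.
- For $\tilde w_j$, condition also on $\xi$ and on the other groups' data. By Lemma 5(a) and (6), replacing a point of $S_i$ moves $\tilde w_j$ by at most $6/(n\beta)\le\eta/\Lambda^2$. Fact 1 with $\delta_0=K^{-3}$ gives $O(\eta)$.
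- The point $w_{j+1}$ depends on $S_i$ only through $y$. By Lemma 6, it is produced by an $(\eta,K^{-4})$-DP algorithm on $S_i$. Since $n_i\ge4\Lambda/\eta^2$, Fact 2 gives $36\eta$, with failure probability at most $K^{-4}/\eta\le K^{-3}$.

A union bound over $i$ proves (8).

**The new caps contain the current weights.** Let $j<J$. By the Laplace or Gaussian tail bound and (6), with probability $1-O(pK^{-3})$,
$$
\|\zeta\|_\infty=O\Big(\frac\Lambda{\epsilon'}\cdot\frac{\kappa_j}{n\beta}\Big)=O\Big(\frac{\theta\kappa_j}{C_1}\Big).
$$
For large $C_1$, this is at most $\sigma:=\theta\kappa_j/3$. Then
$$
\tilde\lambda_{j,i}\ \le\ c_i^{j+1}\ \le\ \big(\tilde\lambda_{j,i}^{1/\nu}+2\sigma\big)^\nu\ \le\ 2\tilde\lambda_{j,i}+\kappa_{j+1}.
$$
Summing over $i$ shows that the phase does not abort. Since also $c^{j+1}\le c^j$, Lemma 5(c) gives
$$
\tilde w_j=w(\tilde f,c^j)=w(\tilde f,c^{j+1}). \tag{9}
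$$

**Total movement.** With probability $1-O(K^{-2})$, the events above hold in all steps. Apply (3) to $f$ and $\tilde f$ with the caps $c^j$. For $j<J$, apply it again with the caps $c^{j+1}$. By (8) and (9),
$$
\mu\|\tilde w_j-w_j\|^2\le2C_3\eta\quad(j\le J),\qquad \mu\|\tilde w_j-w_{j+1}\|^2\le2C_3\eta\quad(j<J).
$$
The triangle inequality along $w_0,\tilde w_0,w_1,\dots,w_J,\tilde w_J$ yields
$$
\|\tilde w_J-w_0\|\le(2J+1)\sqrt{2C_3\eta/\mu}\le3\sqrt{2C_3\theta/C_1}\le\sqrt\theta/2
$$
for large $C_1$.

**Output noise.** In step $J$, the noise is Gaussian if $\delta>0$. If $\delta=0$, its norm has a Gamma distribution with shape $d$. In both cases, standard tail bounds give, with probability $1-O(K^{-3})$,
$$
\|\zeta\|=O\Big(\frac{\Gamma+\Lambda}{qN\mu\epsilon}\Big).
$$
We have $N\ge C_1\Gamma/(q\mu\theta\epsilon)$ and $N\ge n\ge C_1\Lambda/(\mu\theta\epsilon)$. Thus $\|\zeta\|=O(\theta/C_1)\le\sqrt\theta/2$. Projection onto $V$ does not increase the distance to $w_0=w(f,c^0)$, which completes the proof. ∎

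## B Missing Proofs in Section 4

Notation introduced in this appendix is independent of Section 3.

### B.1 Proof of Lemma 10

Generate sample $k$ from $I_k\sim\mathrm{Ber}(\pi)$ and $Z_{k,a}\sim\mathrm{Ber}(t_a)$, all independent given $t$. The sample is $\bot$ if $I_k=0$. Otherwise it shows $s_a$ exactly when $Z_{k,a}=1$. Put
$$
\phi_a=\mathbf 1\{s_a\in H_a\}-|H_a|/A\in[-1,1],\qquad g_a(v)=\mathbb E[\phi_a\mid t_a=v].
$$
When $t_a=0$, the samples are independent of $s_a$, so $g_a(0)=0$. The function $g_a$ is a polynomial. Differentiating the Bernoulli likelihood gives, for $v\in(0,1)$,
$$
g_a'(v)=\mathbb E\Big[\phi_a\sum_kI_k\frac{Z_{k,a}-v}{v(1-v)}\ \Big|\ t_a=v\Big].
$$
The variable $t_a$ has density $1/(2\sqrt v)$ and tail $\Pr[t_a>v]=1-\sqrt v$. Therefore
$$
\mathbb E\phi_a=\int_0^1g_a'(v)(1-\sqrt v)\,dv=\sum_k\mathbb E[I_k\phi_a\psi_{k,a}],\qquad \psi_{k,a}:=\frac{2(Z_{k,a}-t_a)}{\sqrt{t_a}\,(1+\sqrt{t_a})}. \tag{10}
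$$
Given $(s,t)$, the coordinates of $\psi_k$ are independent, with mean zero and variance at most $4$.

Fix $k$ and condition on $I_k=1$. Let $\phi'$ be the vector obtained from a run in which sample $k$ is replaced by $\bot$. Put $X=\langle\phi,\psi_k\rangle$ and $X'=\langle\phi',\psi_k\rangle$.

For fixed $(s,t,I,Z)$, these are the same function of the outputs on two neighboring inputs, and both are bounded in absolute value by $\|\psi_k\|_1$. Apply DP to their positive and negative parts, use $e^\epsilon-1\le2\epsilon$, and then average over the remaining variables. This gives
$$
\mathbb EX\le\mathbb EX'+2\epsilon\,\mathbb E|X'|+2\delta\,\mathbb E\|\psi_k\|_1 .
$$
Given $(s,t)$, the vectors $\phi'$ and $\psi_k$ are independent. Hence $\mathbb EX'=0$ and $\mathbb E|X'|\le2\sqrt b$. Also $\mathbb E\|\psi_k\|_1\le2b$. It follows that
$$
\mathbb EX\le4\epsilon\sqrt b+4\delta b\le8\epsilon\sqrt b .
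$$
Summing (10) over $a$ gives $\sum_a\mathbb E\phi_a\le8n\pi\epsilon\sqrt b$. ∎

### B.2 Proof of Theorem 8

**Slots and nodes.** Let $\gamma=18^{-R}$ and $u=\lfloor g^{1/(2^R-1)}/6\rfloor$. By assumption $u\ge1$, so $u\ge g^{1/(2^R-1)}/12$. Put
$$
k_r=u^{2^r-2},\qquad b_r=u^2k_r .
$$
Then $k_1=1$ and $k_{r+1}=k_rb_r$.

Form a tree with $k_r$ *slots* at level $r$, for $r=1,\dots,R+1$. Each slot at level $r\le R$ has $b_r$ child slots. Each slot at level $r$ contains $A_r$ *nodes*, where
$$
A_r=\Big\lfloor\frac p{Rk_r}\Big\rfloor\quad(r\le R),\qquad A_{R+1}=18^R .
$$
For $r\le R$ we have $uk_r\le u^{2^R-1}\le g/6^R\le p/R$. This implies
$$
\frac p{2R}\le k_rA_r\le\frac pR,\qquad k_r\le g,\qquad \sqrt{b_r}\le g .
$$
Identify the nodes at levels $1,\dots,R$ with distinct groups. The last level has $18^Rk_{R+1}\le18^Rg^2/36^R\le d/2$ nodes, so there are at most $d$ nodes in total.

**Domain.** Give each node $j$ a coordinate $w_j$, and set any unused coordinates to zero. For a node at level $r$, write $x_j=\omega_rw_j$, where $\omega_r=\sqrt{2(R+1)k_r}$. Let $\mathcal W$ consist of the points for which the values $x_j$ in each slot form a probability vector. Its squared diameter is at most $\sum_{r=1}^{R+1}2k_r/\omega_r^2=1$.

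**Loss.** Let $\ell(w,\bot)=1/2$. Every other data point $z$ consists of a node $j$ at some level $r\le R$, a binary flag, and a set $P$ containing at most one node from each child slot of $j$'s slot. Put $\tilde x_j=1$ if the flag is set, and $\tilde x_j=x_j$ otherwise. Define
$$
\ell(w,z)=\frac12+\frac1{2\omega_rb_r}\sum_{j'\in P}(\tilde x_j-x_{j'}).
$$
This function is affine and takes values in $[0,1]$. Its gradient has squared norm at most $(\omega_r^2+\omega_{r+1}^2/b_r)/(4\omega_r^2)=1/2$.

**Random instance.** Set
$$
\pi=\min\Big\{\frac1{\sqrt g},\ \frac{\gamma^2pu}{16RK\epsilon}\Big\},\qquad \pi_r=\pi\sqrt{k_r}\le1\quad(r\le R).
$$
Every node $j$ at a level $r\le R$ draws an independent *secret* $(s_{j,a},t_{j,a})_{a\in[b_r]}$ as in Lemma 10. Here $s_{j,a}$ is a node of the $a$-th child slot. Independently, choose a uniformly random *root* among the nodes at level $1$.

A sample from $D_j$ is generated as in Lemma 10, with parameter $\pi_r$. When it is not $\bot$, it names the node $j$, its set $P$ consists of the pointers shown, and its flag is set exactly when $j$ is the root. Groups that are not nodes always produce $\bot$. Thus
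$$
L_{D_j}(w)=\frac12+\frac\pi{\sqrt{8(R+1)}}\cdot\frac1{b_r}\sum_at_{j,a}\,(\tilde x_j-x_{s_{j,a}}). \tag{11}
$$

Call the root *true*, and call $s_{j,a}$ true whenever $j$ is true. Each slot contains exactly one true node. If $x$ is the indicator vector of the true nodes, then every group has risk at most $1/2$. Hence
$$
L_{D_j}(w)-\tfrac12\le\mathcal E(w)\quad\text{for all }j\text{ and }w. \tag{12}
$$

**The learner rarely finds the true nodes in time.** Let $\bar n=\lfloor2RK/(\gamma p)\rfloor$. A node at level $r\le R$ is *marked* if more than $\bar n$ samples are requested from it in rounds $1,\dots,r$. A node at level $R+1$ is marked if the output has $x_j>1/2$.

At most a $\gamma$ fraction of the nodes at any level are marked. For $r\le R$ this holds because $K/(\bar n+1)\le\gamma p/(2R)$. At the last level it holds because each slot has at most one marked node.

Let $P_r$ be the expected fraction of true nodes at level $r$ that are marked. The first requests are independent of the root, so $P_1\le\gamma$. We claim that
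$$
P_{r+1}\le P_r+2\gamma\qquad(1\le r\le R). \tag{13}
$$

Fix a slot at level $r$. Condition on the root and on all secrets at levels $1,\dots,r-1$. These determine the true node $j$ of the slot. Condition also on the secrets and streams of all groups other than $j$. The secret and stream of $j$ still have the law described in Lemma 10.

Consider the following algorithm, whose input is the first $\bar n$ entries of stream $j$. It pads that stream with $\bot$ and runs the learner. If $j$ is marked, it outputs empty sets. Otherwise it outputs the set $H_a$ of marked nodes in each child slot $a$. Its output is a function of the transcript, so it is $(\epsilon,\delta)$-DP.

The padding does not affect this output. The padded and original runs agree until more than $\bar n$ entries are requested from $j$. Moreover, the marks at level $r+1$ are determined before any sample from a round after $r$ is read.

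Since $\delta\le\epsilon/g\le\epsilon/\sqrt{b_r}$, Lemma 10 applies. For the original run it gives
$$
\mathbb E\Big[\mathbf 1\{j\text{ unmarked}\}\,\frac1{b_r}\sum_a\Big(\mathbf 1\{s_{j,a}\in H_a\}-\frac{|H_a|}{A_{r+1}}\Big)\Big]\le\frac{8\bar n\pi_r\epsilon}{\sqrt{b_r}}=\frac{8\bar n\pi\epsilon}u\le\gamma .
$$
Consequently, with $H_a$ denoting the marked nodes of child slot $a$ whether or not $j$ is marked,
$$
\frac1{b_r}\sum_a\Pr[s_{j,a}\text{ marked}]\le\Pr[j\text{ marked}]+\frac1{b_r}\sum_a\frac{\mathbb E|H_a|}{A_{r+1}}+\gamma .
$$
Remove the conditioning and average over the slots at level $r$. The middle term becomes the expected fraction of marked nodes at level $r+1$, which is at most $\gamma$. This proves (13), and hence
$$
P_{R+1}\le(2R+1)\gamma\le\tfrac12\,3^{-R}. \tag{14}
$$

**Missing the true nodes forces large risk.** Let $w$ be the output, and put $\tau=\sqrt{8(R+1)}\,\mathcal E(w)/\pi\ge0$. Define $y_j=0$ for the root and $y_j=1-x_j\ge0$ for every other true node. By (11) and (12), each true node $j$ at a level $r\le R$ satisfies
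$$
\frac1{b_r}\sum_at_{j,a}\,y_{s_{j,a}}\le y_j+\tau. \tag{15}
$$
Give the root weight $W=1$, and set $W_{s_{j,a}}=W_jt_{j,a}$ for every true node $j$. All weights lie in $[0,1]$. Put
$$
Y_r=\frac1{k_r}\sum_{j\text{ true at level }r}W_jy_j .
$$
Multiplying (15) by $W_j$ and averaging gives $Y_{r+1}\le Y_r+\tau$. Since $Y_1=0$, we have $Y_{R+1}\le R\tau$.

Each $t_{j,a}$ has mean $1/3$ and is independent of the earlier levels. The true node in any slot of the last level therefore has expected weight $3^{-R}$. If that node is unmarked, then $y_j\ge1/2$. Thus
$$
W_jy_j\ge\tfrac12\big(W_j-\mathbf 1\{j\text{ marked}\}\big).
$$
By (14), $\mathbb EY_{R+1}\ge3^{-R}/4$, and so
$$
\mathbb E[\mathcal E(w)]\ge\frac{3^{-R}\,\pi}{4R\sqrt{8(R+1)}} .
$$
Some realization of the root and secrets attains at least this average. Substituting $\pi$, $\gamma=18^{-R}$ and $u\ge g^{1/(2^R-1)}/12$ proves the theorem. ∎

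### B.3 The term $p/(K\epsilon)$ for any number of rounds

**Proposition 11.** *If $\delta\le\epsilon/20$, then every $(\epsilon,\delta)$-DP algorithm with budget $K$ has expected excess risk at least $\frac1{100}\min\{1,\frac p{4K\epsilon}\}$ on some instance with $M=L=B=1$.*

*Proof.* Let $\mathcal W=[0,1]$, $\ell(w,\bot)=0$, and $\ell(w,z)=|w-z|$ for $z\in\{0,1\}$. Put $\bar n=\lfloor2K/p\rfloor$.

Run the algorithm on streams consisting only of $\bot$. By averaging and Markov's inequality, some group $i$ is asked for at most $\bar n$ samples with probability at least $1/2$. Hence, for some $z\in\{0,1\}$, the event
$$
O=\big\{\text{group }i\text{ is asked for at most }\bar n\text{ samples, and }|w-z|\ge1/2\big\}
$$
has probability at least $1/4$. The probability of $O$ depends on stream $i$ only through its first $\bar n$ entries.

Now let $D_i$ produce $z$ with probability $\pi=\min\{1,p/(4K\epsilon)\}$ and $\bot$ otherwise. All other groups still produce $\bot$, so $\mathcal E(w)=\pi|w-z|$.

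With probability at least $1/2$, at most $1/\epsilon$ of the first $\bar n$ entries of stream $i$ differ from $\bot$. For any such entries, group privacy gives
$$
\Pr[O]\ge\frac1{4e}-\frac\delta\epsilon\ge\frac1{25}.
$$
The expected excess risk is therefore at least $\frac12\cdot\frac1{25}\cdot\frac\pi2=\frac\pi{100}$. ∎
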